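# On the full spectrum of the polar Cauchy kernel dictionary in Hardy space

Claude

*Autonomous unpublished manuscript*

**We study the Gram matrix of the normalized Cauchy kernels of $H^2(\mathbb D)$ on a polar grid with $n\ge2$ equally spaced radii and $m\ge3$ equally spaced rays. Li and Qian proved that, for fixed $l$ and $n,m\to\infty$, the $l$ largest eigenvalues carry at least the fraction $1-1/(2l+1)$ of the trace. We determine every nonzero eigenvalue up to absolute constant factors, with no relation assumed between $n$, $m$ and the index. There are four ranges, governed by a damped power law, a root-exponential law, elliptic integrals and a product of moduli of grid points. We also prove the inequality of Li and Qian on each finite grid and find the exact order of its defect.**

**Keywords:** Hardy space; singular value; reproducing kernels; Cauchy matrix; Blaschke product; constrained equilibrium measure

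## 1. Introduction

Adaptive Fourier decomposition [1] expands an analytic signal in the kernels

$$e_a(z)=\frac{\sqrt{1-|a|^2}}{1-\bar az},\qquad a\in\mathbb D.$$

Li and Qian [2] compute sparse expansions in these kernels by $\ell_1$-minimization, after truncating the singular value decomposition of a finite dictionary. The size of the resulting problem depends on how fast the singular values decay.

Their dictionary has the $N=nm$ parameters

$$(1-s/n)\,e^{2\pi\mathrm i q/m},\qquad 1\le s\le n,\quad 0\le q<m,$$

with the origin counted $m$ times. List them as $a_1,\dots,a_N$ in order of nonincreasing modulus. The Gram matrix $H=(\langle e_{a_q},e_{a_p}\rangle)_{p,q}$ has trace $N$ and rank $N-m+1$. Its eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ are the squared singular values of the dictionary. The main theorem of [2] states that, for fixed $l$,

$$\lim_{n,m\to\infty}\frac1N\sum_{k=1}^l\lambda_k\ge1-\frac1{2l+1}. \tag{1}$$

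On this basis, the approximation $\lambda_k\approx2N/(4k^2-1)$ is proposed there.

We describe the whole spectrum for all $n\ge2$ and $m\ge3$. Put $\rho=n/m$ and $\Pi_k=|a_1\cdots a_k|^2$. There is an absolute constant $A_0$ such that, for $0\le k\le N-m$, the eigenvalue $\lambda_{k+1}$ lies between two absolute positive multiples of the following quantity.

| Range | Order of $\lambda_{k+1}$ | Theorem |
|---|---|---|
| $k<m$ | $N\left(\frac1{k+1}+\frac1n\right)^2\left(1-\frac1n\right)^{2k}$ | 1 |
| $m\le k<N-A_0m^2$, $k\le k_*$ | $\rho\,e^{-\pi\sqrt{2k/m}}$ | 3 |
| $m\le k<N-A_0m^2$, $k>k_*$ | $\Lambda(b)$, where $M(b)=k/m$ | 3 |
| $k\ge m$, $k\ge N-A_0m^2$ | $\frac kn\,\Pi_k$ | 2 |

The functions $M$ and $\Lambda$ are given explicitly in (10), and $k_*=mM(1/\rho)$. Theorem 1 also replaces (1) by a two-sided estimate valid for every $l$. We do not compute the absolute constants, and we do not treat the collinear grids $m=1,2$.

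Earlier work gives information of a different kind. For a fixed measure or symbol, singular values of the related embeddings and Toeplitz operators were studied by Fisher and Micchelli [3], Parfenov [4] and Pushnitski [5]. Widom [6] found root-exponential decay, on the logarithmic scale, for infinite Hankel matrices with power-like entries. Our second range is a finite counterpart of this. For finite Cauchy and Pick matrices, Beckermann and Townsend [7] give upper bounds by Zolotarev numbers. They point out that their explicit bounds are usually not asymptotically sharp, and expect sharp ones to require the discreteness of the nodes. The discrete Zolotarev problem was treated by Beckermann and Gryson [8] in the sense of root asymptotics. To our knowledge, two-sided estimates within constant factors, uniform in the grid and the index, were not known for $H$.

Several of our tools are borrowed. Upper bounds by Blaschke products come from [3, 7]. Constrained equilibrium measures and their duals are due to Rakhmanov [9] and to Dragnev and Saff [10]. Writing such measures as superpositions of ordinary equilibrium measures follows [8, 11], and discretization at centres of mass is Totik's method [12]. The new work is to carry out the discretization with bounded loss, for both a Cauchy matrix and its inverse, uniformly in all parameters.

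Section 2 contains the notation and the lemmas. The three theorems are stated and proved in Section 3, and Section 4 gives two examples.

## 2. Preliminaries and notations

Throughout, $n\ge2$, $m\ge3$ and $0^0=1$. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$, and the positive constants $c,C$, are absolute, except that they may depend on a parameter $A$ occurring in a hypothesis. An index $k$ is written as

$$k=im+j,\qquad 0\le j<m,\qquad \theta=j/m.$$

For $0\le y\le1$, let

$$x(y)=\frac{1-y}{1+y},\qquad r(y)=x(y)^{1/m},\qquad \tau(y)=\log\frac1{x(y)}.$$

Thus $y=\tanh(\tau/2)$. For real $s\in[0,n]$, define $y_s$ by $r(y_s)=1-s/n$, and write $x_s,r_s,\tau_s$ for the values at $y_s$. We call $y_1<\dots<y_n=1$ the *nodes*. Let $\sigma$ be the measure with $\sigma((0,y_s])=s$. Its density satisfies

$$\sigma'(y)=\frac{2\rho\, r(y)}{1-y^2}\asymp\rho(1-y)^{1/m-1},\qquad \frac{r(y)}{1-y^2}\ge\big((1-y)(1+y)^2\big)^{-2/3}\ge\frac45. \tag{2}$$

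Set $V(y)=n\,r(y)(1-r(y)^2)/y$. Since $y\asymp\min(\tau,1)$ and $m(1-r^2)\asymp\min(\tau,m)$, we have

$$V\asymp\rho\, e^{-\tau/m}\min(1+\tau,m),\qquad \frac{V(y)}{V(y')}\lesssim e^{|\tau(y)-\tau(y')|/3}. \tag{3}$$

*Lemma 2.1*
Let $H_j$ be the $n\times n$ matrix with entries

$$(H_j)_{sq}=m\,\frac{\sqrt{1-r_s^2}\sqrt{1-r_q^2}\,(r_sr_q)^j}{1-(r_sr_q)^m}.$$

Then $\lambda_{k+1}=\lambda_{i+1}(H_j)$ for $0\le k<N$.

*Proof*
Let $\zeta=e^{2\pi\mathrm i/m}$. By the geometric series, the entry of $H$ at the points $r_s\zeta^\alpha$, $r_q\zeta^\beta$ is $m^{-1}\sum_{j<m}(H_j)_{sq}\zeta^{j(\alpha-\beta)}$. So $H$ is unitarily equivalent to $H_0\oplus\dots\oplus H_{m-1}$.

We have $H_{j+1}=DH_jD$ with the contraction $D=\operatorname{diag}(r_s)$, and $H_0-H_m$ has rank one. Hence

$$\lambda_{i+1}(H_0)\ge\lambda_{i+1}(H_1)\ge\dots\ge\lambda_{i+1}(H_m)\ge\lambda_{i+2}(H_0),$$

which fixes the order of the eigenvalues. □

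In the variable $y$, the entries are $(H_j)_{sq}=\sqrt{w_sw_q}\;2\sqrt{y_sy_q}/(y_s+y_q)$, where

$$w_s=\frac{m(1-r_s^2)\,x_s^{2\theta}}{1-x_s^2},\qquad\text{and}\qquad w_s=\frac{x_s^{2\theta-1}V(y_s)}{2\sigma'(y_s)}\quad\text{for }s<n. \tag{4}$$

For a finite multiset $Z\subset(0,\infty)$ and numbers $c_s\ge0$ attached to nodes, put

$$B_Z(y)=\prod_{z\in Z}\frac{y-z}{y+z},\qquad \|c_s\|_*=\sup_{u>0}\sum_{u\le y_s<2u}c_s.$$

*Lemma 2.2*
(a) If $|Z|\le i$, then $\lambda_{k+1}\lesssim\|w_sB_Z(y_s)^2\|_*$.

(b) Let $S\subset\{1,\dots,n\}$, with $w_s>0$ on $S$, and let $\delta_s=\prod_{q\in S\setminus\{s\}}|y_s-y_q|/(y_s+y_q)$. If $|Z|\le|S|-i-1$, then

$$\frac1{\lambda_{k+1}}\lesssim\left\|\frac{B_Z(y_s)^2}{w_s\delta_s^2}\right\|_*,$$

where only the indices $s\in S$ are counted.

*Proof*
For a single zero, $1-B_{\{z\}}(y)B_{\{z\}}(t)=2z(y+t)/((y+z)(t+z))$. By telescoping, the kernel $(1-B_Z(y)B_Z(t))/(y+t)$ has rank at most $|Z|$. Hence $\lambda_{i+1}(H_j)\le\|DH_jD\|$ with $D=\operatorname{diag}(B_Z(y_s))$. Let $c_s=w_sB_Z(y_s)^2$. The Schur test with the vector $(\sqrt{c_s})$ gives

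$$\|DH_jD\|\le\max_s\sum_qc_q\frac{2\sqrt{y_sy_q}}{y_s+y_q}\lesssim\|c_s\|_*.$$

This proves (a), for arbitrary nodes and weights.

The inverse of $(1/(y_s+y_q))_{s,q\in S}$ has entries $\gamma_s\gamma_q/(y_s+y_q)$ with $\gamma_s=\pm2y_s/\delta_s$ [13]. So the inverse of the principal submatrix $H_j[S]$ is, up to conjugation by signs, a matrix of the same form with weights $1/(w_s\delta_s^2)$. By interlacing, $1/\lambda_{i+1}(H_j)\le\lambda_{|S|-i}(H_j[S]^{-1})$. Now (a) gives (b). □

*Lemma 2.3* (Ganelius; see [14, Lemma 1] and [15, Theorem 2.6], with exponent $1/2$)
For every integer $q\ge0$ there is $Z$ with $|Z|\le q$ such that $yB_Z(y)^2\lesssim e^{-\pi\sqrt{2q}}$ for $0<y\le1$.

The Green function of the right half-plane and the potential of a measure $\mu$ are

$$G(y,t)=\log\left|\frac{y+t}{y-t}\right|,\qquad U^\mu(y)=\int G(y,t)\,d\mu(t).$$

We shall often use the following fact. Suppose $I=[\alpha,\beta]$, $\beta\le A\alpha$, and $\mu$ is a measure on $I$ with density at most $A(|I|(\beta-t))^{-1/2}$. Then

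$$U^\mu(y)=\mu(I)\log\frac{y+\beta}{|y-\beta|+|I|}+O(1),\qquad y>0. \tag{5}$$

Indeed, $y+t\asymp y+\beta$ on $I$. After $I$ is rescaled to unit length, the density is bounded in $L^{3/2}$, and $\log\big(|y-t|/(|y-\beta|+|I|)\big)$ is bounded in $L^3$. Hölder's inequality gives (5).

*Lemma 2.4*
Let $J\subset(0,1]$ be a compact interval, and let $v>0$ be a $C^1$ function on $J$ with

$$tv(t)\ge\frac1A,\qquad \int_{J\cap[u,2u]}\frac{v'^2}{v^3}\,dt\le A\quad\text{for all }u>0.$$

Let $\mu$ be a measure on $J$ of integer mass $q$, with density between $v/A$ and $Av$. Then there is $Z$ with $|Z|=q$ and $|B_Z|\lesssim e^{-U^\mu}$ on $(0,\infty)$.

*Proof*
Cut $J$ into intervals $I$ of mass one, and let $Z$ consist of their centres of mass $z_I$. Since $\int_Idt/t\lesssim\int_Iv\lesssim1$, all points of $I$ are comparable. Moreover,

$$\int_I\frac{|v'|}v\le\left(\int_I\frac{v'^2}{v^3}\right)^{1/2}\left(\int_Iv\right)^{1/2}\lesssim1.$$

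So $v\asymp1/|I|$ on $I$, and adjacent intervals have comparable lengths.

We must bound from above the sum of the errors $E_I=\int_IG(y,t)\,d\mu(t)-G(y,z_I)$. Let $y^*$ be the point of $J$ nearest to $y$. For an interval containing $y^*$ and its two neighbours, (5) gives $E_I\le C$. Every other $I$ satisfies $\operatorname{dist}(y^*,I)\gtrsim|I|+1/v(y^*)$.

The derivative $\partial_t^2G=4yt/(y^2-t^2)^2$ does not decrease when $y$ is replaced by $y^*$. The linear Taylor term at $z_I$ integrates to zero. Hence the remaining errors sum to at most a constant times

$$\int_{J\cap\{|t-y^*|\ge c/v(y^*)\}}\frac{y^*t}{(y^*+t)^2}\,\frac{dt}{v(t)(t-y^*)^2}.$$

The part outside $[y^*/2,2y^*]$ is bounded because $1/v(t)\le At$. Inside, put $\psi=v^{-1/2}$ and use

$$1/v(t)\le2\psi(y^*)^2+2(\psi(t)-\psi(y^*))^2.$$

The first term contributes $O(1)$. By Hardy's inequality, the second contributes at most $C\int_{J\cap[y^*/2,2y^*]}\psi'^2\lesssim1$. □

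*Lemma 2.5*
Let $0\le Q<P\le n-m$ and $1\le p<n$ be integers, and let $J=[y_{Q+1/2},y_{P+1/2}]$. Then

$$\prod_{\substack{Q<s\le P\\ s\ne p}}\left|\frac{y_p-y_s}{y_p+y_s}\right|\asymp e^{-U^{\sigma|J}(y_p)}\cdot\begin{cases}y_p\sigma'(y_p),&Q<p\le P,\\ 1,&\text{otherwise.}\end{cases}$$

If $Q=0$, the same holds with $J=(0,y_{P+1/2}]$.

*Proof*
Let

$$f(s)=G(y_p,y_s)=\log\left|\frac{\sinh((\tau_s+\tau_p)/2)}{\sinh((\tau_s-\tau_p)/2)}\right|.$$

Its first two derivatives with respect to $\tau_s$ are bounded in modulus by $1+2/|\tau_s-\tau_p|$ and $(\tau_s-\tau_p)^{-2}$. Since $\tau_s=m\log(n/(n-s))$, the derivatives in $s$ satisfy

$$\tau_s'=\frac m{n-s},\qquad\tau_s''=\frac{\tau_s'}{n-s},\qquad\frac{\tau_s'}{|\tau_s-\tau_p|}\le\frac1{|s-p|}+\frac1{n-s}. \tag{6}$$

The last inequality also holds for $p=0$. It follows that $|f''(s)|\lesssim(s-p)^{-2}+m(n-s)^{-2}$. The errors of the midpoint rule at the integers $s\ne p$, $s\le n-m$, therefore have a bounded sum.

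If $p\le P$ and $|s-p|\le1/2$, then (6) and (2) give $y_s\asymp y_p$ and $\sigma'(y_s)\asymp\sigma'(y_p)$. The integral of $f$ over this cell is then $\log(y_p\sigma'(y_p))+O(1)$. Finally, for $s\le1/2$ we have $\tau_s\le\min(1,\tau_p/2)$, so $0\le f(s)\le\tau_s\coth(\tau_p/4)\le3$. □

We now define the functions that describe the third range. Let $K(\kappa)$ be the complete elliptic integral of the first kind with modulus $\kappa$, and let $\widetilde K(\kappa)=K(\sqrt{1-\kappa^2})$. The measure

$$d\omega_\kappa(t)=\frac{dt}{\sqrt{(1-t^2)(t^2-\kappa^2)}},\qquad\kappa<t<1,$$

has mass $\widetilde K(\kappa)\ge\max(\pi/2,\log(1/\kappa))$. Its potential is given by the classical formula

$$U^{\omega_\kappa}(y)=\pi\int_0^{\min(y,\kappa)}\frac{dt}{\sqrt{(1-t^2)(\kappa^2-t^2)}},\qquad0<y\le1. \tag{7}$$

To check (7), differentiate in $y$ and substitute $z=t^2$. This gives the Cauchy transform of the arcsine density on $[\kappa^2,1]$. In particular, $U^{\omega_\kappa}=\pi K(\kappa)$ on $[\kappa,1]$. Put

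$$g(\kappa)=\frac{4\rho}\pi\int_0^{\pi/2}\left[\frac{r(y)(1-2y/m)}{(1-y^2)^{3/2}}\right]_{y=\kappa\sin\phi}\sin\phi\,d\phi. \tag{8}$$

*Lemma 2.6*
We have $\sigma=\int_0^1g(\kappa)\,\omega_\kappa\,d\kappa$, $g\asymp\sigma'$ and $g>\rho/3$.

*Proof*
The function $\chi(y)=y\sqrt{1-y^2}\,\sigma'(y)$ has derivative $2\rho\,r(y)(1-2y/m)(1-y^2)^{-3/2}$. Hence

$$g(\kappa)=\frac2\pi\frac d{d\kappa}\int_0^\kappa\frac{\chi(y)\,dy}{\sqrt{\kappa^2-y^2}}.$$

Abel inversion gives $\int_0^yg(\kappa)(y^2-\kappa^2)^{-1/2}d\kappa=\sqrt{1-y^2}\,\sigma'(y)$, which is the first assertion.

In (8), $r(y)(1-2y/m)\ge r(\kappa)/3$, and $\int_0^{\pi/2}(1-\kappa^2\sin^2\phi)^{-3/2}\sin\phi\,d\phi=1/(1-\kappa^2)$. So $g\ge2\sigma'/(3\pi)>\rho/3$ by (2). For the upper bound, use $r(y)\lesssim r(\kappa)\big((1-y^2)/(1-\kappa^2)\big)^{1/3}$ together with

$$\int_0^1(1-\kappa^2+\kappa^2u^2)^{-7/6}du\lesssim(1-\kappa^2)^{-2/3}.\qquad\square$$

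For $1/\rho\le b<1$, define the measure

$$\nu_b=\int_0^bg(\kappa)\,\omega_\kappa\,d\kappa+\frac1{\pi^2}\int_b^1\omega_\kappa\,\frac{d\kappa}\kappa \tag{9}$$

and the functions

$$\begin{gathered}M(b)=\int_0^bg\widetilde K\,d\kappa+\frac1{\pi^2}\int_b^1\widetilde K\,\frac{d\kappa}\kappa,\qquad F(b)=\pi\int_0^bgK\,d\kappa,\\ \Lambda(b)=n(1-b)\,r(b)\big(1-r(b)^2\big)e^{-2F(b)}=b(1-b)V(b)e^{-2F(b)}.\end{gathered} \tag{10}$$

The mass of $\nu_b$ is $M(b)$. For $\kappa\ge1/\rho$ we have $1/(\pi^2\kappa)\le g(\kappa)/3$. Therefore $\nu_b\le\sigma$, with equality on $(0,b]$, and

$$M'=\Big(g-\frac1{\pi^2b}\Big)\widetilde K\ge g>\frac\rho3. \tag{11}$$

So $M$ increases on $[1/\rho,1)$, with limit $n$.

We shall write

$$R=R(b)=\rho\, b\,r(b),\qquad b_1=\frac b{2-b},\qquad b_2=b+\frac{b(1-b)}2.$$

On $[b_1,b_2]$, the quantities $y$, $1-y$, $r$, $\sigma'$ and $V$ are comparable to their values at $b$. Also,

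$$\sigma([b_1,b])\asymp\sigma([b,b_2])\asymp b(1-b)\sigma'(b)\asymp R. \tag{12}$$

*Lemma 2.7*
Let $R(b)$ exceed a sufficiently large absolute constant. Write $\nu=\nu_b$, and define $b^-\in(b_1,b)$ by $\sigma([b^-,b])=1$. Then

$$\nu'(y)\asymp\frac{R+\log(y/b)}{y\sqrt{(1-b)(1-y)}},\qquad b^-\le y<1, \tag{13}$$

$$\sigma'(y)-\nu'(y)\asymp\sigma'(y)\sqrt{\frac{y-b}{y(1-b)}},\qquad b<y<1, \tag{14}$$

$$U^\nu(y)=F(b)+\tfrac12\log(y/b)+O(1),\qquad b^-\le y\le1. \tag{15}$$

Moreover, $U^\nu\le F(b)+C$ on $(0,b]$, and

$$U^\nu(y)\le F(b)-c\,\sigma([y,b_1])+C,\qquad0<y\le b_1. \tag{16}$$

*Proof*
For $\kappa<y$, Lemma 2.6 and (2) give $g(\kappa)\asymp\sigma'(y)\big(1+\frac{y-\kappa}{1-y}\big)^{1/m-1}$. Since $1-1/m\ge2/3$, it follows that

$$\int_u^y\frac{g(\kappa)\,d\kappa}{\sqrt{y-\kappa}}\asymp\sigma'(y)\sqrt{\min(y-u,1-y)},\qquad0\le u<y. \tag{17}$$

The density of $\omega_\kappa$ at $y$ is comparable to $(y(1-y)(y-\kappa))^{-1/2}$. Also $\min(y-b,1-y)\asymp(y-b)(1-y)/(1-b)$. This proves (14).

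For $y>b$, the integral $\int_0^bg(\kappa)(y-\kappa)^{-1/2}d\kappa$ is comparable to $\rho b/\sqrt y$ if $b\le1/2$. If $b>1/2$, it is comparable to $\sigma'(b)\sqrt{1-b}$: use (17) at the point $b$ for the upper bound, and integrate over $[2b-1,b]$ for the lower bound. In both cases, the first term of (9) has density comparable to $R/(y\sqrt{(1-b)(1-y)})$. The second term has density $\operatorname{arccosh}(y/b)/(\pi^2y\sqrt{1-y^2})$. This gives (13) for $y>b$. On $[b^-,b]$, (13) follows from (12).

By convexity in (7), $U^{\omega_\kappa}(y)\le\pi K(\kappa)y/\kappa$ for $y<\kappa$. The integrals $\int_0^1(K-\pi/2)\,d\kappa/\kappa$ and $y\int_y^1K\,d\kappa/\kappa^2$ are bounded. Hence the second term of (9) has potential $\frac12\log^+(y/b)+O(1)$ on $(0,1]$.

The potential of the first term equals $F(b)$ on $[b,1]$. On $(0,b)$, its derivative is

$$\frac\pi{\sqrt{1-y^2}}\int_y^b\frac{g(\kappa)\,d\kappa}{\sqrt{\kappa^2-y^2}}\ge0.$$

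This is $\lesssim\sigma'(y)$ on $[b_1,b]$. It is $\gtrsim\sigma'(y)$ on $(0,b_1]$, because there the range of integration contains $[y,y+y(1-y)/2]$. The assertions about $U^\nu$ follow. □

## 3. Main results

We treat the first $m$ eigenvalues, then the end of the spectrum, and then the range between them.

*Theorem 1*
Let $n\ge2$ and $m\ge3$. Then

$$\lambda_{k+1}\asymp N\Big(\frac1{k+1}+\frac1n\Big)^2\Big(1-\frac1n\Big)^{2k},\qquad0\le k<m, \tag{18}$$

$$\lambda_k=\frac{2N}{4k^2-1}\left(1+O\Big(\frac kn+\frac{k^4}{m^4}\Big)\right),\qquad1\le k\le\min(n,m). \tag{19}$$

For every $1\le l\le N$,

$$\frac1N\sum_{k=1}^l\lambda_k=1-\frac{1-\varepsilon_l}{2l+1},\qquad\text{where}\quad\varepsilon_l\asymp\min\Big(1,\ \frac ln+\frac{l^4}{m^4}\Big). \tag{20}$$

*Proof*
For real $u\ge0$, put $d_u=m\sum_{s=1}^n(1-r_s^2)r_s^{2u}$. We have $1-r_s^2\asymp s/n$ and $r_s/r_1=1-(s-1)/(n-1)$. Thus $(r_s/r_1)^{2u}\lesssim e^{-2(u+1)(s-1)/n}$ for all $s$, while $(r_s/r_1)^{2u}\gtrsim1$ for $s-1\le(n-1)/(2u+2)$. Summing over $s$ gives

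$$d_u\asymp N\Big(\frac1{u+1}+\frac1n\Big)^2\Big(1-\frac1n\Big)^{2u}. \tag{21}$$

The right side multiplied by $(u+1)^2$ is decreasing in $u$. So $d_{u'}\lesssim d_u(u+1)^2/(u'+1)^2$ for $u'\ge u$, and in particular $d_u\lesssim N/(u+1)^2$.

The operator $T=\sum_p\langle\cdot,e_{a_p}\rangle e_{a_p}$ on $H^2(\mathbb D)$ has the same nonzero eigenvalues as $H$. Its entry $\langle Tz^p,z^q\rangle$ is $d_{(p+q)/2}$ if $m$ divides $p-q$, and is zero otherwise. On the span of $z^j,z^{j+m},\dots$, it has the matrix

$$X^TX=\begin{pmatrix}d_j&f^T\\ f&D\end{pmatrix},\qquad X_{sp}=\sqrt{m(1-r_s^2)}\;r_s^{\,j+pm}.$$

Since $XX^T=H_j$, the largest eigenvalue of this matrix is $\lambda_{j+1}$. By the decay of $d_u$, $\|f\|+\operatorname{tr}D\lesssim d_j(j+1)^2/m^2$.

If $\operatorname{tr}D\le d_j/2$, then $\lambda_{j+1}-d_j=f^T(\lambda_{j+1}-D)^{-1}f\le2\|f\|^2/d_j$. Otherwise $j+1\gtrsim m$, and we use $\lambda_{j+1}-d_j\le\operatorname{tr}D$. In both cases,

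$$0\le\lambda_{j+1}-d_j\lesssim d_j(j+1)^4/m^4,\qquad0\le j<m. \tag{22}$$

This proves (18). Next, $d_j/N$ is a Riemann sum of $(1-r^2)r^{2j}$ on $[0,1]$. This function has integral $2/(4(j+1)^2-1)$ and total variation at most $2/(j+1)$. Together with (22), this proves (19).

For (20), let

$$S_l=\frac1n\sum_sr_s^{2l}=1-\frac1N\sum_{p=0}^{l-1}d_p,\qquad E_l=\frac1N\sum_{p=0}^{l-1}(\lambda_{p+1}-d_p).$$

Then $\varepsilon_l=1-(2l+1)S_l+(2l+1)E_l$. We have $\varepsilon_l\le1$ because $\operatorname{tr}H=N$, and $E_l\ge0$ by Ky Fan's maximum principle. The midpoint and trapezoidal inequalities for the convex function $r^{2l}$ give

$$1-\Big(1-\frac1{2n}\Big)^{2l+1}\le1-(2l+1)S_l\le\frac{2l+1}{2n}.$$

So $1-(2l+1)S_l\asymp\min(1,l/n)$. For $l\le m$, (22) gives $E_l\lesssim l^3/m^4$. This proves the upper bound on $\varepsilon_l$, and also the lower bound if $l>n$ or $m>n$.

Suppose $l,m\le n$, and let $h$ be the multiple of $m$ in $[l,l+m)$. The planes $\operatorname{span}(z^p,z^{p+h})$, $0\le p<l$, are mutually orthogonal. The compression of $T$ to such a plane has largest eigenvalue at least $d_p+d_{p+h/2}^2/(2d_p)$. By Ky Fan's principle and (21),

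$$E_l\gtrsim\sum_{p<l}\frac{(p+1)^2}{(l+m)^4}\gtrsim\frac{l^3}{(l+m)^4}.\qquad\square$$

*Remark 1.1*
By (20), the inequality in (1) holds strictly on every grid considered here and becomes an equality in the limit. The discarded fraction of the trace is asymptotic to $1/(2l+1)$ if and only if $l=o(\min(n,m))$. In this range, (19) proves the approximation proposed in [2, Remark 3.1].

*Theorem 2*
Let $n\ge2$, $m\ge3$ and $A\ge1$. If $m\le k\le N-m$ and $N-k\le Am^2$, then

$$\lambda_{k+1}\asymp\frac kn\,\Pi_k, \tag{23}$$

with constants depending only on $A$.

*Proof*
Put $X=x_1\cdots x_i$. The right side of (23) is comparable to $\Theta=(mi/n)\,x_{i+1}^{2\theta}X^2$.

The ratios $x_{s+1}/x_s=(1-1/(n-s))^m$ decrease in $s$, and they are at most $e^{-1/(A+1)}$ for $s\ge i-1$. In particular, $1-x_s^2\asymp1$ for $s\ge i$. By (4), $w_s\ge(ms/n)x_s^{2\theta}$ for all $s$, and the two sides are comparable for $s\ge i$. We also have

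$$|x_s-x_q|\le\frac{|x_s-x_q|}{1-x_sx_q}=\frac{|y_s-y_q|}{y_s+y_q}\le\max(x_s,x_q).$$

Suppose first that $x_{i+1}^{2\theta}\le x_i^{2\theta}/2$. Then $x_{s+1}^{2\theta}\le x_s^{2\theta}/2$ for all $s\ge i$. Lemma 2.2(a) with $Z=\{y_1,\dots,y_i\}$ gives $\lambda_{k+1}\lesssim X^2\sum_{s>i}w_s\lesssim\Theta$. In the opposite case, take $Z=\{y_1,\dots,y_{i-1},1\}$. Then

$$\lambda_{k+1}\lesssim\frac{X^2}{x_i^2}\sum_{s\ge i}w_sx_s^2\lesssim\frac{mi}n\,x_i^{2\theta}X^2\lesssim\Theta.$$

For the lower bound, apply Lemma 2.2(b) with $S=\{1,\dots,i+1\}$ and $Z=\emptyset$. The weights are positive, because $j=0$ if $i+1=n$. Fix $s\in S$ with $s<n$, and put $h=i+1-s$ and $D=n-s$. Then $D/m\le A+h/3$. For $p\ge1$,

$$x_{s+p}/x_s\le e^{-mp/D},\qquad x_s/x_{s-p}=(1+p/D)^{-m}.$$

The first relation gives

$$\prod_{q\in S\setminus\{s\}}\max(x_s,x_q)=X\prod_{q=s}^i\frac{x_s}{x_q}\ge X\exp\frac{mh(h-1)}{2D}\gtrsim Xe^{3h/2}.$$

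Comparing sums with integrals, we obtain

$$-\sum_{q\in S\setminus\{s\}}\log\Big(1-\frac{\min(x_s,x_q)}{\max(x_s,x_q)}\Big)\le D\sum_{p\ge1}\Big(\frac1{mp^2}+\frac1{p(mp-1)}\Big)\le\frac{5\pi^2}{12}\,\frac Dm\le\frac{7h}5+C.$$

Hence $\delta_s\gtrsim Xe^{h/10}$. This also holds for $s=n$, where $\delta_s=X$. Since $s\ge(i+1)/(h+1)$, we conclude that

$$\frac1{\lambda_{k+1}}\lesssim\sum_{s\in S}\frac1{w_s\delta_s^2}\lesssim\frac1\Theta\sum_{h\ge0}(h+1)e^{-h/5}\lesssim\frac1\Theta.\qquad\square$$

*Theorem 3*
There is an absolute constant $A_0\ge1$ with the following property. Let $m\ge3$ and $m\le k<N-A_0m^2$. Then, with $M$ and $\Lambda$ as in (10),

$$\lambda_{k+1}\asymp\begin{cases}\rho\,e^{-\pi\sqrt{2k/m}},&\text{if }k/m\le M(1/\rho),\\[2pt] \Lambda(b),&\text{if }k/m=M(b)\text{ with }1/\rho\le b<1.\end{cases} \tag{24}$$

*Proof*
In Steps 1–4, $R=R(b)$ exceeds a large absolute constant, $\nu=\nu_b$ and $L=R+\log(1/b)$.

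*Step 1. Three estimates.* By (13),

$$\nu([y,1])\asymp L\sqrt{\frac{1-y}{1-b}},\qquad y\ge\frac{1+b}2. \tag{25}$$

We have $\rho r(b)=R/b\ge L$, and $r(y)\gtrsim r(b)\big((1-y)/(1-b)\big)^{1/3}$ for $y\ge b$. Hence

$$(1-y)\sigma'(y)\asymp\rho\, r(y)\gtrsim L^{1/3}\qquad\text{if }1-y\asymp(1-b)/L^2. \tag{26}$$

For nodes with $b_1\le y_s<1$, put

$$c_s=\frac1{y_s\sigma'(y_s)}\Big(\frac{1-b}{1-y_s}\Big)^{1/3}.$$

By (2), $(1-y)^{-1/3}/\sigma'(y)$ is comparable to a decreasing function. So for $b_1\le u<1$, the sum of $c_s$ over $u\le y_s<2u$ is at most a constant times

$$\frac1{b\sigma'(b)}+\frac{(1-b)^{1/3}}u\int_u^{\min(2u,1)}\frac{dy}{(1-y)^{1/3}}.$$

With (12), this gives

$$\|c_s\|_*\lesssim1-b. \tag{27}$$

*Step 2. If $M(b)=k/m$, then $\lambda_{k+1}\lesssim\Lambda(b)$.* Choose an integer $P$ with $\alpha=y_{P+1/2}\in[b^-,b]$. Then $P\ge1$ and $n-P\ge nr(b)\ge m$. Choose $\beta$ with $\nu([\beta,1])=\theta+1/2$. By (25), $1-\beta\asymp(1-b)/L^2$. The mass of $\nu$ on $[\alpha,\beta]$ is the integer $i-P-1$.

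Let $v$ be the right side of (13). Then $yv\gtrsim1$ and $|v'|/v\lesssim1/(y(1-y))$, so

$$\frac{v'^2}{v^3}\lesssim\frac{\sqrt{1-b}}{(R+\log(y/b))\,y(1-y)^{3/2}}.$$

The integral of this over any interval $[u,2u]\cap[\alpha,1/2]$ is bounded. Its integral over $[\max(\alpha,1/2),\beta]$ is $\lesssim L^{-1}\sqrt{(1-b)/(1-\beta)}\lesssim1$. Hence Lemma 2.4 applies to $\nu|[\alpha,\beta]$.

Let $Z$ consist of the resulting $i-P-1$ points, the nodes $y_1,\dots,y_P$, and the point $1$. Then $|Z|=i$, and $B_Z(y_s)=0$ unless $P<s<n$. By (13) and (5), $U^{\nu|[\beta,1]}\le(\theta+\frac12)\log(1/x)+C$. Lemmas 2.4 and 2.5 now give

$$|B_Z(y_s)|\lesssim x_s\,e^{-U^{\nu|(0,\beta]}(y_s)}\lesssim x_s^{1/2-\theta}e^{-U^\nu(y_s)},\qquad P<s<n.$$

By (4), (15) and (3),

$$w_sB_Z(y_s)^2\lesssim\frac{V(y_s)}{\sigma'(y_s)}\,\frac b{y_s}\,e^{-2F(b)}\lesssim bV(b)e^{-2F(b)}c_s.$$

The claim follows from Lemma 2.2(a) and (27).

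*Step 3. If $M(b)=k/m+1$, then $\lambda_{k+1}\gtrsim\Lambda(b)/(1-b)^2$.* Choose $\beta_0$ with $\nu([\beta_0,1])=1$. By (25) and (26), the interval $[2\beta_0-1,\beta_0]$ has $\sigma$-mass at least one. So it contains a point $\beta=y_{P+1/2}$ with $P$ an integer. We have

$$1-\beta\asymp(1-b)/L^2,\qquad h:=\nu([\beta,1])\in[1,C],\qquad n-P\ge m\rho\, r(\beta)\ge m.$$

Let $\xi$ be the uniform measure of mass $h+\frac12-\theta$ on $[2\beta-1,\beta]$. By (14) and (26), its density is at most $(\sigma'-\nu')/2$ when $R$ is large. So

$$\mu=(\sigma-\nu)|[b,\beta]-\xi$$

is a positive measure. Its mass is

$$(P+\tfrac12)-(i+\theta+1-h)-(h+\tfrac12-\theta)=P-i-1.$$

Put $\Delta=b(1-b)R^{-2/3}$. By (12) and (14), on $[b,b+\Delta]$ the measure $\mu$ has mass $\asymp1$ and density $\lesssim1/\Delta$. Spread this mass uniformly over the same interval. By (5), the potential changes by $O(1)$. The new density is comparable on $[b,\beta]$ to

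$$v(y)=\sigma'(y)\sqrt{\frac{y-b+\Delta}{y(1-b)}}.$$

We check the hypotheses of Lemma 2.4. First, $yv\gtrsim b\sigma'(b)R^{-1/3}\gtrsim1$. On $[b,b_2]$ we have $|v'|/v\lesssim1/(y-b+\Delta)$, so

$$\int_b^{b_2}\frac{v'^2}{v^3}\lesssim\frac{\sqrt{b(1-b)}}{\sigma'(b)\Delta^{3/2}}\asymp1.$$

On $[b_2,\beta]$ we have $y-b\asymp y(1-b)$. Hence $v\asymp\sigma'$ and $|v'|/v\lesssim1/(y(1-y))$ there, and

$$\int_{b_2}^\beta\frac{v'^2}{v^3}\lesssim\frac1{\rho r(b)}\int_b^\beta\frac{(1-b)^{1/3}\,dy}{y^2(1-y)^{4/3}}\lesssim\frac{b^{-1}+L^{2/3}}{\rho r(b)}\lesssim1.$$

So there is $Z$ with $|Z|=P-i-1$ and $|B_Z|\lesssim e^{-U^\mu}$.

Take $S=\{1,\dots,P\}$. By (5), $U^\xi-U^{\nu|[\beta,1]}=(\frac12-\theta)\log(1/x)+O(1)$ on $(0,\beta]$. Lemma 2.5 therefore gives

$$\frac{|B_Z(y_s)|}{\delta_s}\lesssim\frac{x_s^{\theta-1/2}e^{U^\nu(y_s)}}{y_s\sigma'(y_s)},\qquad s\in S.$$

With (4), this becomes

$$\frac{B_Z(y_s)^2}{w_s\delta_s^2}\lesssim\frac{e^{2U^\nu(y_s)}}{\Psi(s)},\qquad\Psi(s)=y_s^2V(y_s)\sigma'(y_s)=n\rho\, r_s^2(1-r_s^2)\sinh\tau_s. \tag{28}$$

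For $y_s\ge b_1$, Lemma 2.7 and (3) bound $e^{2U^\nu(y_s)}/\Psi(s)$ by $Cc_se^{2F(b)}/(bV(b))$.

For the other nodes, write $b_1=y_{s_1}$. For $1\le s\le s_1$ we have $\tau_s'=1/(\rho r_s)\le1/R$. By (6) with $p=0$,

$$(\log\Psi)'(s)\le\frac1s+\tau_s'\Big(1+\frac1{\tau_s}\Big)\le\frac2s+\frac2R.$$

Thus $\Psi(s_1)/\Psi(s)\le(1+s_1-s)^2e^{2(s_1-s)/R}$. On the other hand, (16) gives $e^{2U^\nu(y_s)}\lesssim e^{2F(b)-2c(s_1-s)}$. For large $R$, the total contribution of these nodes to (28) is therefore

$$\lesssim\frac{e^{2F(b)}}{\Psi(s_1)}\asymp\frac{(1-b)e^{2F(b)}}{R\,bV(b)}.$$

Lemma 2.2(b) and (27) now give $1/\lambda_{k+1}\lesssim(1-b)e^{2F(b)}/(bV(b))$, as claimed.

*Step 4. The two bounds agree.* Let $M(b)=k/m$. By (11) and (12), $M(b_2)-M(b)\gtrsim R$. So there is $b^+\in(b,b_2)$ with $M(b^+)=k/m+1$, and $R(b^+)\asymp R$. The standard asymptotics of $K$ give $\pi K(\kappa)/\widetilde K(\kappa)=\log\frac1{1-\kappa}+O(1)$ on $(0,1)$. On $[b,b_2]$ we have $\kappa g(\kappa)\asymp R/(1-b)$, and hence

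$$\frac{F'}{M'}=\frac{\pi K}{\widetilde K}\Big(1-\frac1{\pi^2\kappa g}\Big)^{-1}=\log\frac1{1-b}+O(1).$$

Therefore $F(b^+)-F(b)=\log\frac1{1-b}+O(1)$, and $\Lambda(b^+)/(1-b^+)^2\asymp\Lambda(b)$. Apply Step 2 at $b$ and Step 3 at $b^+$. We obtain an absolute constant $R_0\ge1$ such that

$$\lambda_{k+1}\asymp\Lambda(b)\qquad\text{whenever }M(b)=k/m\text{ and }R(b)\ge R_0. \tag{29}$$

Fix $A_0=4R_0+2$. The hypothesis of the theorem implies $\rho>A_0$.

*Step 5. Root-exponential bounds.* Let $Z$ consist of the point $1$ and the points of Lemma 2.3 with $q=i-1$. By (4), $w_sx_s^2\le x_s\tau_s/\sinh\tau_s\le x_s$ for $s<n$. So $w_sB_Z(y_s)^2\lesssim e^{-\pi\sqrt{2k/m}}x_s/y_s$ for all $s$. For $u\le1/4$ there are $O(\rho u)$ nodes below $2u$. Also $\sum_sx_s\le\sum_{s\ge1}e^{-s/\rho}\le\rho$. Hence $\|x_s/y_s\|_*\lesssim\rho$, and

$$\lambda_{k+1}\lesssim\rho\, e^{-\pi\sqrt{2k/m}},\qquad k\ge m. \tag{30}$$

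For the converse, recall that $\sigma'\ge\rho$. Choose an integer $P$ with $\beta=y_{P+1/2}\in[1/4,1/2]$. Then $n-P\ge n/2\ge m$. Put $u=\beta e^{-\pi\sqrt{2(i+1)}}$, and suppose that $\rho u\ge2$. Then there is an integer $Q\ge0$ with $\alpha=y_{Q+1/2}\in[u/2,u]$.

The density $\log(t/\alpha)/(\pi^2t)$ on $[\alpha,\beta]$ is at most $\rho/2$ and has mass at least $i+1$. Let $\eta$ be its multiple of mass exactly $i+1$. Since $\int_0^\infty G(y,t)\,dt/t=\pi^2/2$, we have for $y\ge\alpha$

$$U^\eta(y)\le\frac1{\pi^2}\int_0^\infty G(y,t)\Big(\log\frac y\alpha+\Big|\log\frac ty\Big|\Big)\frac{dt}t=\frac12\log\frac y\alpha+C.$$

Lemma 2.4, with $v=\rho$, applies to $\sigma|[\alpha,\beta]-\eta$, which has mass $P-Q-i-1$. Let $Z$ be the resulting set and $S=\{Q+1,\dots,P\}$. On $S$ we have $w_s\asymp1$, so Lemma 2.5 gives

$$\frac{B_Z(y_s)^2}{w_s\delta_s^2}\lesssim\frac{e^{2U^\eta(y_s)}}{(\rho y_s)^2}\lesssim\frac1{\rho^2\alpha y_s}.$$

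The norm $\|\cdot\|_*$ of the right side is $\lesssim1/(\rho\alpha)$. By Lemma 2.2(b),

$$\lambda_{k+1}\gtrsim\rho\, e^{-\pi\sqrt{2k/m}}\qquad\text{if }\rho u\ge2. \tag{31}$$

*Step 6. Conclusion.* Put $b_0=2R_0/\rho$. Suppose first that $k/m=M(b)$ with $b\ge b_0$. If $b\le1/2$, then $r(b)>1/2$, so $R(b)\ge R_0$. If $b>1/2$, then $nr(b)=\sigma([b,1])\ge n-M(b)>A_0m$, and again $R(b)\ge R_0$. So (29) proves (24) in this case.

On the interval $[1/\rho,\,b_0+1/\rho]\subset(0,1/2]$ we have $bV(b)\asymp1$ and $F(b)\lesssim1$, so $\Lambda\asymp1$. Let $k_0=\lceil mM(b_0)\rceil$. By (11), the solution of $M(b)=k_0/m$ lies in $[b_0,b_0+1/\rho]$. Thus (29) applies to $k_0$, and

$$\lambda_{k+1}\ge\lambda_{k_0+1}\gtrsim1,\qquad k\le k_0. \tag{32}$$

Suppose next that $M(1/\rho)\le k/m\le M(b_0)$. Since $\widetilde K(\kappa)\ge\log(1/\kappa)$, we have $k/m\ge\log^2\rho/(2\pi^2)$. By (30) and (32), $\lambda_{k+1}\asymp1\asymp\Lambda(b)$.

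Finally, let $k/m\le M(1/\rho)$. The upper bound is (30). If $\rho u\ge2$, the lower bound is (31). If $\rho u<2$, then $\rho e^{-\pi\sqrt{2k/m}}\lesssim1$, and the lower bound follows from (32). □

*Remark 3.1*
Theorem 1, Theorem 2 with $A=A_0$, and Theorem 3 together cover every nonzero eigenvalue. Since $\widetilde K(\kappa)=\log(1/\kappa)+O(1)$, the transition in (24) occurs at

$$k_*=mM(1/\rho)=\frac m{2\pi^2}\big(\log^2\rho+O(\log\rho)\big).$$

## 4. Examples

### 4.1. Example 1

Let $n\le Am$. The grids $40\times50$ and $50\times60$ used in [2] satisfy this with $A=1$. Theorems 1 and 2 then combine into the single formula

$$\lambda_{k+1}\asymp\Big(\frac N{(k+1)^2}+\frac{k+m}n\Big)\Pi_k,\qquad0\le k\le N-m.$$

This yields the order of the discarded fraction of the trace at every truncation level:

$$1-\frac1N\sum_{k=1}^l\lambda_k\asymp\Big(\frac1l+\frac1n\Big)\Pi_l,\qquad1\le l\le N-m. \tag{33}$$

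Indeed, $\frac{k+m}n\Pi_k\asymp m(\Pi_k-\Pi_{k+1})$, and these differences sum over $k\ge l$ to $m\Pi_l$. The sum $\sum_{k\ge l}\Pi_k/(k+1)^2$ is at most $\Pi_l/l$. It is $\gtrsim\Pi_l/l$ if $2l\le\min(n,m)$, and otherwise $1/l\lesssim1/n$.

Since $|a_p|\le e^{-p/N}$, we have $\Pi_l\le e^{-l^2/N}$. So for $0<\epsilon<1/2$, keeping $O(\sqrt{N\log(1/\epsilon)})$ singular values discards at most the fraction $\epsilon$ of the trace. The bound $1/(2l+1)$ would call for about $1/(2\epsilon)$ of them.

### 4.2. Example 2

For arbitrary $n\ge2$ and $m\ge3$, Theorem 2 applies to $k=N-m$ with $A=1$. The smallest nonzero eigenvalue therefore satisfies

$$\lambda_{N-m+1}\asymp m\Big(\frac{n!}{n^n}\Big)^{2m}.$$

By (18), $\lambda_1\asymp N$. Hence the ratio of the largest to the smallest nonzero singular value of the dictionary is $\sqrt n\,(n^n/n!)^m$, up to absolute constant factors.

## References

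1. Qian T, Wang YB. Adaptive Fourier series—a variation of greedy algorithm. *Advances in Computational Mathematics* 2011; **34**(3):279–293.
2. Li S, Qian T. On sparse representation of analytic signal in Hardy space. *Mathematical Methods in the Applied Sciences* 2013. DOI: 10.1002/mma.2752.
3. Fisher SD, Micchelli CA. Optimal sampling of holomorphic functions II. *Mathematische Annalen* 1985; **273**:131–147.
4. Parfenov OG. Estimates of the singular numbers of the Carleson imbedding operator. *Mathematics of the USSR-Sbornik* 1988; **59**(2):497–514.
5. Pushnitski A. Spectral asymptotics for a class of Toeplitz operators on the Bergman space. arXiv:1710.02652.
6. Widom H. Hankel matrices. *Transactions of the American Mathematical Society* 1966; **121**:1–35.
7. Beckermann B, Townsend A. On the singular values of matrices with displacement structure. *SIAM Journal on Matrix Analysis and Applications* 2017; **38**:1227–1248.
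8. Beckermann B, Gryson A. Extremal rational functions on symmetric discrete sets and superlinear convergence of the ADI method. *Constructive Approximation* 2010; **32**:393–428.
9. Rakhmanov EA. Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable. *Sbornik: Mathematics* 1996; **187**:1213–1228.
10. Dragnev PD, Saff EB. Constrained energy problems with applications to orthogonal polynomials of a discrete variable. *Journal d'Analyse Mathématique* 1997; **72**:223–259.
11. Buyarov VS, Rakhmanov EA. Families of equilibrium measures in an external field on the real axis. *Sbornik: Mathematics* 1999; **190**:791–802.
12. Totik V. *Weighted Approximation with Varying Weight*. Lecture Notes in Mathematics 1569. Springer: Berlin, 1994.
13. Schechter S. On the inversion of certain matrices. *Mathematical Tables and Other Aids to Computation* 1959; **13**:73–77.
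14. Jang AP, Haber S. Numerical indefinite integration of functions with singularities. *Mathematics of Computation* 2001; **70**:205–221.
15. Tanaka K, Okayama T, Sugihara M. An optimal approximation formula for functions with singularities. arXiv:1610.06844.
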